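# Minimax Rates for Agnostic Sparse PCA and Agnostic Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse principal components analysis without assuming that any eigenvector is sparse. The task is to explain a fraction $1-\epsilon$ of the variance $\tau$ of the best $s$-sparse direction in $\mathbb R^p$. Suppose that at most $r\le s$ eigenvalues exceed $(1-\gamma)\tau$, where $\epsilon\le\gamma\le 1/2$. We prove that the minimax sample size is of order $s\log(ep/s)/(\gamma\epsilon)+(r-1)/\epsilon^2$. Variable selection therefore costs no more than it does in a correctly specified model. The rate is attained with $O(rs)$ variables, while every estimator limited to $s$ variables needs order $s\log(ep/s)/\epsilon^2$ observations. The method applies to any dictionary of directions. It also shows that agnostic tomography over $M$ pure quantum states has worst-case sample complexity $\Theta(\log M/\epsilon+1/\epsilon^2)$, which improves on the bound $O(\log M/\epsilon^2)$ from classical shadows.

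## 1 Introduction

Sparse principal components analysis (PCA) is used when there are too many variables for ordinary PCA to be reliable. Its minimax theory is well developed, but it rests on the premise that the leading population eigenvector is sparse, or nearly so. That premise is often doubtful, since a few strong factors may load on every variable. Lei and Vu [17] asked what can be guaranteed without it, and showed that one can still explain almost as much variance as the best sparse direction. Their error bound decays as $n^{-1/2}$ in the sample size, whereas $n^{-1}$ is attainable when the premise holds. To our knowledge, it has remained open whether this loss is necessary. In this paper we determine the optimal rate. The same argument settles the corresponding question for learning quantum states.

### 1.1 Explained Variance

Let $X_1,\dots,X_n\in\mathbb R^p$ be i.i.d. with mean zero and covariance $\Sigma$. Write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $\Sigma$, with $\lambda_j=0$ for $j>p$. A unit vector $x$ explains variance
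$$f(x)=x^*\Sigma x,$$
where $*$ denotes the (conjugate) transpose. Given a class $\mathcal C$ of unit vectors, our benchmark is
$$\tau=\max_{u\in\mathcal C}f(u).$$
The problem is *agnostic* because $\mathcal C$ need not contain anything close to an eigenvector. The maximizer may be far from unique, and $\lambda_1/\tau$ may be arbitrarily large.

### 1.2 Sparsity and Other Constraints

We take $\mathcal C$ to be the set of unit vectors in a union of nonzero subspaces $V_1,\dots,V_M$, each of dimension at most $s$. Its complexity is
$$L=s+\log M.$$
The *sparse class* consists of the unit vectors with at most $s$ nonzero entries. It has $M=\binom ps$ and $L\asymp s\log(ep/s)$. A *dictionary* is a list of $M$ arbitrary directions, and corresponds to $s=1$. An estimator is *proper* if it always returns a member of $\mathcal C$.

Over $\mathbb C^p$, a positive semidefinite $\Sigma$ of trace one is a quantum state, and $f(x)$ is its fidelity with the pure state $x$. Finding $\hat x$ with $f(\hat x)\ge\tau-\epsilon$ by measuring copies of $\Sigma$ is the *agnostic tomography* problem of Grewal, Iyer, Kretschmer and Liang [10].

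### 1.3 Minimax Framework

**Parameter space.** We group covariance matrices by the number $r$ of eigenvalues that come near or exceed $\tau$. Nothing is assumed about the sizes of those eigenvalues, or about any eigenvector.

**Loss function.** In the PCA problem, a unit vector $\hat x$ *succeeds* if $f(\hat x)\ge(1-\epsilon)\tau$. Equivalently, its mean squared reconstruction error exceeds that of the best member of $\mathcal C$ by at most $\epsilon\tau$.

**Scaling.** We seek the smallest $n$ at which some estimator succeeds with probability $1-\delta$, uniformly over the parameter space. All bounds are non-asymptotic. The main question is whether $L$ must be multiplied by $\epsilon^{-2}$, as uniform convergence suggests, or only by $\epsilon^{-1}$.

### 1.4 Estimation over Spans

Let $S=n^{-1}\sum_iX_iX_i^*$ and $\hat f(x)=x^*Sx$. Constrained PCA returns
$$w\in\arg\max_{u\in\mathcal C}\hat f(u).\tag{1}$$
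It converges slowly when many well-separated members of $\mathcal C$ are nearly tied. Our estimators exploit such ties. We show that a set of nearly optimal directions either lies close to a subspace of dimension $2r$, or has $2r$ members whose span contains a direction that beats the benchmark. In the first case $L$ enters only through small residuals. In the second case it is enough to run PCA in that span.

For $r=1$ this amounts to one more maximization after (1):
$$\hat x\in\arg\max\{\hat f(x):\ \|x\|=1,\ x\in\operatorname{span}(w)+V_i\text{ for some }i\}.\tag{2}$$
For $r\ge2$ we eliminate candidates in rounds. In each round we run PCA on the span of the $2r$ survivors that have the largest volume.

### 1.5 Related Work

Minimax rates for sparse leading eigenvectors and subspaces were obtained by Vu and Lei [25, 26], Birnbaum et al. [5], and Cai, Ma and Wu [6]. We use two tools from [25]: the curvature inequality for the Rayleigh quotient, and a packing of the sphere whose members share one large coordinate. The agnostic guarantee of [17] is based on uniform convergence. Elsener and van de Geer [8] prove sharp oracle inequalities for penalized sparse PCA within a neighborhood of the true leading eigenvector. Reiß and Wahl [22] describe fast and slow rates for PCA without constraints. Recent work on sparse PCA for general covariance matrices concentrates on running time [12, 14].

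In least squares aggregation it is known that leaving the dictionary can turn a slow rate into a fast one. Estimator (2) is a spherical analogue of Audibert's star algorithm [2]. Discarding poor candidates before combining the rest is an idea of Lecué and Mendelson [15]. Those arguments rely on strong convexity of the loss, whose role was identified in [16]. The PCA loss is not convex, and our lower bound shows that a slow term remains when $r\ge2$. We also borrow successive elimination [9] and the use of maximum-volume subsets [3] from bandit problems.

For agnostic tomography over a general dictionary, the best bound we know is $O(\log(M/\delta)/\epsilon^2)$, from the classical shadows of Huang, Kueng and Preskill [11]. Bădescu and O'Donnell [4] treat the related problem of hypothesis selection. Improper outputs have been studied for particular classes as a way of saving computation (see [1, 7]). For unconstrained quantum PCA, O'Donnell and Wright [20] give bounds similar in shape to ours, with $p$ in place of $L$. The measurement we use is a Gaussian form of the one analyzed by Pelecanos, Spilecki, Tang and Wright [21].

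Section 2 states the results and Section 3 proves them, using lemmas that are established in the Appendix. Section 4 lists some remaining questions.

## 2 Main Results

Throughout, $0<\epsilon\le1/66$, $0<\delta\le1/10$ and $\ell=\log(1/\delta)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Assumption 1.** We have $\tau>0$ and $\lambda_{r+1}\le(1-\gamma)\tau$, where $r\ge1$ is an integer and $\gamma\in(0,1/2]$.

If the leading eigenvector belongs to $\mathcal C$, the case $r=1$ is the usual eigengap condition. The assumption also covers every factor model $\Sigma=BB^*+\Sigma_0$ with $B\in\mathbb R^{p\times r}$ and $\|\Sigma_0\|\le(1-\gamma)\tau$, however large or dense $B$ is. Any $\Sigma$ with $\tau>0$ satisfies it for some $r$.

The sample size is governed by
$$\Psi=\min\left\{\frac{L+\ell}{\epsilon^2},\ \ \frac{L+\ell}{\gamma\epsilon}+1_{\{r\ge2\}}\frac{r+\ell}{\epsilon^2}\right\}.$$

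**Theorem 1 (Lower Bound for Agnostic PCA).** *Suppose that an estimator succeeds with probability at least $1-\delta$ under every centered Gaussian distribution satisfying Assumption 1. The following hold for an absolute constant $c>0$.*

1. *If $\mathcal C$ is the sparse class, $2\le s\le p$ and $r\le s$, then $n\ge c\Psi$.*
2. *For all $M\ge2$ and all $r,\gamma,\epsilon,\delta$, there is a dictionary of at most $M$ directions for which $n\ge c\Psi$, with $L=1+\log M$.*
3. *If $\mathcal C$ is the sparse class, $s\le p/4$ and the estimator is proper, then $n\ge c(L+\ell)/\epsilon^2$. This is so even for $r=1$ and $\gamma=1/2$.*

The upper bound holds for a wider family of distributions.

**Assumption 2.** There is a constant $K$ such that $\|\langle X_1,x\rangle\|_{\psi_2}\le K\sqrt{x^*\Sigma x}$ for all $x$. Here $\|Y\|_{\psi_2}=\inf\{t>0:\mathbb E e^{Y^2/t^2}\le2\}$.

**Theorem 2 (Upper Bound for Agnostic PCA).** *For every class $\mathcal C$ there is an estimator that, under Assumptions 1 and 2, succeeds with probability at least $1-\delta$ whenever $n\ge C\Psi$. The constant $C$ depends only on $K$. The estimate lies in a sum of at most $2r+1$ of the subspaces $V_i$. For the sparse class with $r=1$, it is $2s$-sparse.*

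The two theorems match in all parameters for worst-case dictionaries, and for the sparse class when $r\le s$. When $r=1$ and $\epsilon\le\gamma$, the sample size $(L+\ell)/(\gamma\epsilon)$ is already necessary for spiked covariances with a sparse spike. Misspecification then has no statistical cost, provided that the estimate may use $2s$ variables.

A quantum state has trace one, so it has few large eigenvalues. This allows us to dispense with Assumption 1. The learner below may measure several copies jointly.

**Theorem 3 (Agnostic Tomography).** *There are absolute constants $c,C>0$ for which the following hold.*

1. *For every class $\mathcal C\subset\mathbb C^p$ there is a learner that uses at most*
$$C\left(\frac L\epsilon+\frac{\ell}{\epsilon^2}\right)$$
*copies of an arbitrary state $\Sigma$ and, with probability at least $1-\delta$, returns a unit vector $\hat x$ with $f(\hat x)\ge\tau-\epsilon$. The output is a linear combination of $O(1/\epsilon)$ members of $\mathcal C$.*
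2. *For all $M\ge2$, $\epsilon$ and $\delta$, some dictionary of at most $M$ states requires $c(\log M/\epsilon+\ell/\epsilon^2)$ copies. For proper learners, some such dictionary requires $c(\log M+\ell)/\epsilon^2$ copies.*

For example, let $\mathcal C$ consist of the $q$-qubit states prepared by $G$ gates from a fixed finite gate set. At constant confidence, Theorem 3 lowers the number of copies from $O(G\log q/\epsilon^2)$ to $O(G\log q/\epsilon+1/\epsilon^2)$.

## 3 Proofs of Main Results

For a Hermitian matrix $H$ and a subspace $V$, let $H_V$ be the compression of $H$ to $V$, viewed as an operator on $V$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\langle A,B\rangle=\operatorname{tr}(A^*B)$. For unit vectors, $\sin^2(x,y)=1-|x^*y|^2$. We fix $u_\circ\in\mathcal C$ with $f(u_\circ)=\tau$. Ties in the estimators are broken by any measurable rule. The matrix facts (F1)–(F3) are recalled in Appendix A.1.

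### 3.1 Proof of the Lower Bound (Theorem 1)

We need standard forms of Fano's inequality and the Varshamov–Gilbert bound.

**Lemma 1.** *Let $N\ge2$. If a test identifies each of $P_1,\dots,P_N$ with probability at least $1-\delta$, then $\max_{i,j}\mathrm{KL}(P_i\|P_j)\ge\frac16\log(N/\delta)$.*

**Lemma 2.** *For all integers $1\le k\le d$ there is a set $\Phi$ of $k$-sparse unit vectors in $\mathbb R^d$ with pairwise inner products at most $3/4$ and $\log|\Phi|\ge c_1k\log(ed/k)$. Here $c_1>0$ is absolute.*

For $\eta\in(0,1/2]$, embed $\Phi$ in the sphere as in [25]:
$$\theta_\phi=(\sqrt{1-\eta},\ \sqrt\eta\,\phi)\in\mathbb R^{d+1}.$$
Distinct members have inner product in $[1-2\eta,\,1-\eta/4]$. Hence
$$\eta/4\le\sin^2(\theta_\phi,\theta_{\phi'})\le4\eta.\tag{3}$$

Fix $\kappa\in[66\epsilon,1]$ and set $\eta=33\epsilon/\kappa$. Let $\Sigma_\phi=I_{d+1}+\kappa\theta_\phi\theta_\phi^*$, padded with zeros if $d+1<p$, and suppose that $\mathcal C$ contains every $\theta_\phi$. Then $\tau=1+\kappa$ and $\tau-f(x)\ge\kappa\sin^2(x,\theta_\phi)$. A successful estimate therefore has $\sin^2(\hat x,\theta_\phi)\le2\epsilon/\kappa<\eta/16$, and by (3) it identifies $\phi$.

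The divergence between two of these models, for one observation, is
$$\frac{\kappa^2}{2(1+\kappa)}\sin^2(\theta_\phi,\theta_{\phi'})\le2\kappa^2\eta=66\kappa\epsilon.$$
So if every $\Sigma_\phi$ satisfies Assumption 1, Lemma 1 gives
$$n\ge c\,\frac{\log|\Phi|+\ell}{\kappa\epsilon}.\tag{4}$$
There are two ways to meet that assumption.

* **Choice A.** Take $\kappa=\max\{2\gamma,66\epsilon\}$. Then $\lambda_2=1\le(1-\gamma)(1+\kappa)$.
* **Choice B.** If $r\ge2$, take $\kappa=66\epsilon$ and $d=k=r-1$. Then $\lambda_{r+1}=0$.

**Part 1.** Choice A with $d=p-1$ and $k=s-1$ gives $n\ge c(L+\ell)/(\epsilon\max\{\gamma,\epsilon\})$. If $2\le r\le s$, Choice B gives $n\ge c(r+\ell)/\epsilon^2$. The larger of these bounds is at least $c\Psi$.

**Part 2.** Discard elements of $\Phi$ until at most $M$ remain, and let the $\theta_\phi$ be the dictionary. Choice A with $d=k$ large again gives $n\ge c(L+\ell)/(\epsilon\max\{\gamma,\epsilon\})$. For $r\ge2$, Choice B gives $n\ge c(\min\{r,L\}+\ell)/\epsilon^2$. Use the dictionary with the larger bound.

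**Part 3.** Take $\Omega\subset\{0,1\}^p$ from (F4) in Appendix A.1, with weight $s$. Let $\mathbf 1$ be the vector of ones, and put
$$v_\omega=s^{-1/2}(\mathbf 1+20\epsilon\,\omega),\qquad\Sigma_\omega=I_p+v_\omega v_\omega^*.$$
Then $\tau=1+(1+20\epsilon)^2\in[2,5]$ and $\lambda_2=1\le\tau/2$. A unit vector $x$ supported in a set $T$ of size $s$ satisfies
$$f(x)\le1+\sum_{i\in T}v_{\omega,i}^2\le\tau-40\epsilon\,|\operatorname{supp}(\omega)\setminus T|/s.$$
Success forces $|\operatorname{supp}(\omega)\setminus T|\le s/8$. The indicator of $T$ is then within Hamming distance $s/4$ of $\omega$, so it identifies $\omega$.

An observation can be written as $Yv_\omega+Z$, with $Y$ and $Z$ independent standard Gaussians. Revealing $Y$ can only increase the divergence, which is therefore at most $\frac12\|v_\omega-v_{\omega'}\|^2\le(20\epsilon)^2$ per observation. Since $\log|\Omega|\ge cL$, Lemma 1 finishes the proof. ∎

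### 3.2 Proof of the Upper Bound (Theorem 2)

The first lemma is a form of the curvature inequality of [25, 26]. We apply it to compressions, whose leading eigenvectors lie in spans of members of $\mathcal C$ whatever the eigenvectors of $\Sigma$ may be.

**Lemma 3 (Curvature).** *Let $H$ be Hermitian on a space of dimension greater than $r$, with $\lambda_1(H)\le\mu$ and $\lambda_{r+1}(H)\le\nu$. Let $\Pi$ project onto $r$ leading eigenvectors of $H$. Every $W\succeq0$ of trace one satisfies*
$$\langle H,W\rangle\le\mu-(\mu-\nu)\langle I-\Pi,W\rangle.$$
*In particular, if $x$ is a leading unit eigenvector and $y$ is a unit vector, then*
$$x^*Hx-y^*Hy\ge(\lambda_1(H)-\lambda_2(H))\sin^2(x,y).$$

Call a Hermitian matrix $S$ *$\xi$-accurate on $V$ at level $v$* if
$$\|(S-\Sigma)_V\|\le\xi\max\{\|\Sigma_V\|,v\}.$$
The next lemma is [24, Theorem 4.6.1], applied to the whitened projections of the data onto $V$.

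**Lemma 4.** *Let Assumption 2 hold, and fix $V$, $\xi\in(0,1]$ and $t\ge1$. If $n\ge C(\dim V+t)/\xi^2$, then the sample covariance is $\xi$-accurate on $V$ at level $0$ with probability at least $1-e^{-t}$.*

Put $g=\gamma\tau$. There are three cases.

#### 3.2.1 Case 1: $\epsilon>\gamma$

Here $\Psi=(L+\ell)/\epsilon^2$. By Lemma 4 and a union bound, $S$ is $(\epsilon/2)$-accurate at level $0$ on every $V_i$ with probability at least $1-\delta$. Then $|\hat f-f|\le\epsilon\tau/2$ on $\mathcal C$, and the estimator (1) succeeds.

#### 3.2.2 Case 2: $\epsilon\le\gamma$ and $r=1$

Let $\mu$ and $\hat\mu$ be the maxima of $f$ and $\hat f$ over unit vectors in the sums $V_i+V_j+V_k$. We use (2) with one safeguard: if $\hat\mu>3\hat f(w)$, we return a vector attaining $\hat\mu$.

For the sparse class the safeguard is never used. Indeed, splitting a $3s$-sparse unit vector $x$ into three disjoint $s$-sparse pieces gives $\|S^{1/2}x\|\le\sqrt{3\hat f(w)}$.

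Let $\xi=\sqrt{\gamma\epsilon}/25$. If $n\ge C(L+\ell)/(\gamma\epsilon)$, then with probability at least $1-\delta$ the matrix $S$ is $\xi$-accurate at level $0$ on all $M^3$ sums. On that event $|\hat\mu-\mu|\le\mu/4$ and $|\hat f(w)-\tau|\le\tau/4$.

If the safeguard is used, the output has variance at least $\hat\mu-\mu/4\ge\frac23\hat\mu\ge\tau$. Otherwise $\mu\le\frac43\cdot3\cdot\frac54\tau=5\tau$, and so
$$b:=\max_{i,j,k}\|(S-\Sigma)_{V_i+V_j+V_k}\|\le5\xi\tau\le g/4.$$

Let $y$ maximize $\hat f$ over unit vectors in $\operatorname{span}(w,u_\circ)$. Then
$$\tau-b\le\hat f(u_\circ)\le\hat f(w)\le\hat f(y)\le\hat f(\hat x).$$
The vectors $y$ and $\hat x$ are leading eigenvectors of the compressions of $S$ to $\operatorname{span}(w,u_\circ)$ and $\operatorname{span}(w,\hat x)$, respectively. By (F2), the second eigenvalue of either compression, if there is one, is at most $\tau-g+b$. Both eigengaps are therefore at least $g/2$.

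Put $D=\hat f(\hat x)-\hat f(u_\circ)$. By Lemma 3, each of $\sin(\hat x,w)$, $\sin(w,y)$ and $\sin(y,u_\circ)$ is at most $\sqrt{2D/g}$. Now (F1) gives
$$\tau-f(\hat x)=\langle S-\Sigma,\ \hat x\hat x^*-u_\circ u_\circ^*\rangle-D\le6b\sqrt{2D/g}-D\le\frac{18b^2}{g}\le\epsilon\tau.$$

#### 3.2.3 Case 3: $\epsilon\le\gamma$ and $r\ge2$

Let $A$ be a nonempty compact set of unit vectors, and let $m=\min\{2r,\dim\operatorname{span}A\}$. Choose $m$ members of $A$ whose Gram determinant is largest. Denote their span by $U(A)$, and put
$$\rho(A)=\max_{u\in A}\operatorname{dist}(u,U(A)).$$
The next lemma is the dichotomy described in Section 1.4. Its constant does not depend on $r$.

**Lemma 5.** *Under Assumption 1,*
$$\frac g4\,\rho(A)^2\le\max\{\lambda_1(\Sigma_{U(A)}),\tau\}-\min_{u\in A}f(u).$$

**The elimination estimator.** The inputs are $r$, a scale $\bar\tau>0$, and accuracies $0<\alpha\le\beta\le1/4$. Let $J$ be the largest integer with $2^J\beta\le1/4$, and set
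$$a_j=3\bar\tau\,2^j\alpha,\qquad b_j=3\bar\tau\,2^j\beta.$$
Start from $A_J=\mathcal C$, and do the following for $j=J,J-1,\dots,0$.

1. Let $U_j=U(A_j)$ and $\rho_j=\rho(A_j)$. Form an estimate $S_j$ of $\Sigma$ from a fresh batch of data.
2. If the compression of $S_j$ to some $U_j+V_i$ has leading eigenvalue at least $2\bar\tau$, stop and return its leading eigenvector.
3. Record a leading unit eigenvector $x_j$ of $(S_j)_{U_j}$, with score $x_j^*S_jx_j-a_j$.
4. Put $z_j=a_j+2\rho_jb_j$ and
$$A_{j-1}=\Big\{u\in A_j:\ u^*S_ju\ge\max_{v\in A_j}v^*S_jv-2z_j\Big\}.$$

If no round stops, return the recorded vector with the highest score.

**Lemma 6.** *Let Assumption 1 hold, over $\mathbb R$ or $\mathbb C$, and let $\tau\le\bar\tau\le2\tau$. Suppose that in every round performed, $S_j$ is $2^j\alpha$-accurate on $U_j$ and $2^j\beta$-accurate on each $U_j+V_i$, at level $\bar\tau$. Then*
$$\tau-f(\hat x)\le C_0\,\tau\,(\alpha+\beta^2/\gamma)$$
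*for an absolute constant $C_0\ge2$.*

Thus the fine accuracy $\alpha$ is needed on just one subspace per round, and that subspace has dimension at most $2r$. We take
$$\alpha=\frac{\epsilon}{2C_0},\qquad\beta=\sqrt{\frac{\gamma\epsilon}{2C_0}}.\tag{5}$$
Since $\epsilon\le\gamma\le1/2$, we have $\alpha\le\beta\le1/4$. The bound in Lemma 6 becomes $\epsilon\tau$.

It remains to count observations. With probability at least $1-\delta/2$, a pilot batch of size $C(L+\ell)$ is $\frac14$-accurate at level $0$ on every $V_i$. In that case $\bar\tau=\frac43\max_{\mathcal C}\hat f$ lies in $[\tau,2\tau]$.

The subspace $U_j$ depends only on earlier batches, so Lemma 4 applies conditionally. Use it with $t=\ell+j+3$ for $U_j$, and with $t=\ell+j+3+\log M$ for each $U_j+V_i$. Round $j$ then fails with probability at most $2^{-j-2}\delta$, and these probabilities sum to at most $\delta/2$. The batch size required is at most $C(j+1)4^{-j}N$, where
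$$N=\frac{r+\ell}{\alpha^2}+\frac{L+r+\ell}{\beta^2}.\tag{6}$$
Summing over $j$ gives at most $CN$ observations. By (5) and $\epsilon\le\gamma$,
$$N\le C\left(\frac{L+\ell}{\gamma\epsilon}+\frac{r+\ell}{\epsilon^2}\right).$$
If the first term in the definition of $\Psi$ is smaller, we use the estimator of Case 1, whose analysis holds for every $\epsilon$. ∎

### 3.3 Proof of the Tomography Bounds (Theorem 3)

**Upper bound.** The following lemma replaces Lemma 4. The first two moments of essentially the same estimator are computed in [21]. We derive the exponential tail bound for completeness and do not claim it as new.

**Lemma 7.** *For each $n$ there is a measurement on $n$ copies of $\Sigma$ whose outcome is a Hermitian matrix $S$ with the following property. Fix $V$, $\xi\in(0,1]$, $v>0$ and $t\ge1$, and let $Q=(\dim V+t)/(\xi^2v)$. If $n\ge C(Q+(Q/v)^{2/3})$, then $S$ is $\xi$-accurate on $V$ at level $v$ with probability at least $1-e^{-t}$.*

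We will use the inequality $(Q/v)^{2/3}\le Q+v^{-2}$. If $\tau<\epsilon$, every output is correct, so assume $\tau\ge\epsilon$.

With probability at least $1-\delta/2$, a pilot batch of $C((L+\ell)/\epsilon+\epsilon^{-2})$ copies is $\frac14$-accurate at level $\epsilon$ on every $V_i$. Let $\bar\tau$ be $\frac43\max_{u\in\mathcal C}u^*Su$, clipped to $[\epsilon,1]$. On this event $\bar\tau\in[\tau,2\tau]$.

Set $r=\lceil4/\bar\tau\rceil$. Because $\operatorname{tr}\Sigma=1$,
$$\lambda_{r+1}\le\frac1{r+1}\le\frac{\bar\tau}4\le\frac\tau2.$$
So Assumption 1 holds with $\gamma=1/2$. Run the elimination estimator with the measurement of Lemma 7, and with $\epsilon/(2\bar\tau)$ in place of $\epsilon$ in (5). Allot failure probabilities as in Section 3.2.3. Lemma 6 then gives $f(\hat x)\ge\tau-\epsilon$ with probability at least $1-\delta$. The output combines at most $2r+1=O(1/\epsilon)$ members of $\mathcal C$.

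In round $j$, Lemma 7 is applied with $Q\le C(j+1)4^{-j}Q_0$, where $Q_0=N/\bar\tau$ and $N$ is given by (6). Since $\epsilon\le\bar\tau\le1$ and $r\bar\tau\le5$,
$$Q_0\le C\left(\frac{\bar\tau(r+\ell)}{\epsilon^2}+\frac{L+r+\ell}{\epsilon}\right)\le C\left(\frac L\epsilon+\frac\ell{\epsilon^2}\right).$$
Both $(j+1)4^{-j}$ and its $2/3$ power are summable. The rounds therefore use at most $C(Q_0+(Q_0/\bar\tau)^{2/3})\le C(Q_0+\epsilon^{-2})$ copies, whatever the outcome of the pilot.

**Lower bounds.** First let $\mathcal C$ be the two coordinate directions in $\mathbb C^2$, and let $\Sigma_\pm=\operatorname{diag}(\frac12\pm2\epsilon,\frac12\mp2\epsilon)$. The fidelities of any unit vector with $\Sigma_+$ and $\Sigma_-$ sum to one, so no output is correct for both. Measuring copies of these diagonal states amounts to processing coin tosses, whose divergence is at most $C\epsilon^2$ each. Lemma 1 gives $n\ge c\ell/\epsilon^2$. This proves both claims for bounded $M$. For large $M$ we use one more lemma.

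**Lemma 8.** *For all $M$ above an absolute constant, there is a set $\Phi$ of $M$ real unit vectors, with pairwise inner products at most $3/4$, such that the following holds for every $\eta\in(0,1/2]$. Identifying each $\phi$ with probability at least $9/10$ from $n$ copies of the pure state $\theta_\phi$ requires $n\ge c\log M/\eta$.*

Take the $\theta_\phi$ as the dictionary, with $\eta=17\epsilon$. A correct output has $\sin^2(\hat x,\theta_\phi)\le\epsilon<\eta/16$, and by (3) it identifies $\phi$. Hence $n\ge c\log M/\epsilon$.

For proper learners, take the dictionary $u_\phi=(1,\phi)/\sqrt2$ and the states $\theta_\phi$ with $\eta=36\epsilon^2$. Under $\theta_\phi$,
$$f(u_{\phi'})=\tfrac12\big(\sqrt{1-\eta}+\sqrt\eta\,\langle\phi,\phi'\rangle\big)^2.$$
For $\phi'\ne\phi$ this falls short of $f(u_\phi)$ by at least $\sqrt{\eta(1-\eta)}/4>\epsilon$. A correct proper output identifies $\phi$, so $n\ge c\log M/\epsilon^2$.

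In each case, use this dictionary or the two-element one, whichever gives the larger bound. ∎

## 4 Conclusion and Further Extensions

A sparse eigenvector is not needed for a fast rate in sparse PCA. If the estimate may combine a few members of the comparison class, the complexity of the class is multiplied only by $\epsilon^{-1}$. The $\epsilon^{-2}$ term depends on the number of eigenvalues that compete with the benchmark. For quantum states, that term depends on neither the class nor the state.

Some questions remain. For the sparse class with $r>s\ge2$, our bounds may differ by a factor of order $\log(ep/s)$. Our estimators search over $\mathcal C$, and we make no claim about running time, or about the cost of preparing the output state in Theorem 3. It would also be useful to compete with the best structured subspace of dimension greater than one. That calls for a version of Lemma 5 for sets of projections.

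## A Appendix

### A.1 Additional Technical Tools

**(F1)** For unit vectors $x,y$, the nonzero eigenvalues of $xx^*-yy^*$ are $\pm\sin(x,y)$. Hence the sine satisfies the triangle inequality. Also $|\langle H,xx^*-yy^*\rangle|\le2\|H_V\|\sin(x,y)$ whenever $x,y\in V$.

**(F2)** Cauchy interlacing: $\lambda_j(H_V)\le\lambda_j(H)$ for $j\le\dim V$.

**(F3)** Ky Fan's principle: if $\Pi$ is an orthogonal projection of rank $r$, then $\langle\Pi,W\rangle$ is at most the sum of the $r$ largest eigenvalues of $W$.

**(F4)** For integers $1\le k\le d/4$ there is a set $\Omega\subset\{0,1\}^d$ of vectors of weight $k$, with pairwise Hamming distances greater than $k/2$ and $\log|\Omega|\ge0.233\,k\log(d/k)$ [18, Lemma 4.10].

**(F5)** Schur–Weyl duality splits $(\mathbb C^p)^{\otimes n}$ into orthogonal blocks indexed by the partitions $\Lambda$ of $n$ with at most $p$ rows. The projections $\Pi_\Lambda$ onto the blocks commute with $B^{\otimes n}$ for every matrix $B$. Let permutations $\sigma$ act on the tensor factors. Then $\sum_\sigma R^{\operatorname{cycles}(\sigma)}\sigma$ acts on block $\Lambda$ as the scalar $\prod_{(i,j)\in\Lambda}(R+j-i)$, where $(i,j)$ is the box in row $i$ and column $j$ [13].

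**(F6)** Draw $\Lambda$ with probability $\operatorname{tr}(\Pi_\Lambda\Sigma^{\otimes n})$. Its number of rows is distributed as the length of the longest strictly decreasing subsequence in a word of $n$ i.i.d. letters, whose probabilities are the eigenvalues of $\Sigma$ (see [19]).

### A.2 Proofs for Theorem 1

**Proof of Lemma 1.** Let $D$ be the largest divergence. It bounds the mutual information under the uniform prior. The binary entropy of $1/10$ is below $0.33$ nats, so Fano's inequality gives $D\ge0.9\log N-0.33\ge\frac13\log N$. The Bretagnolle–Huber inequality [23, Lemma 2.6] gives $2\delta\ge\frac12e^{-D}$, and thus $D\ge\log(1/(4\delta))\ge\ell/3$. Average the two bounds. ∎

**Proof of Lemma 2.** If $d\le3$, take a coordinate vector and its negative. Otherwise apply (F4) with weight $k'=\min\{k,\lfloor d/4\rfloor\}$ and divide the vectors by $\sqrt{k'}$. The inner products are then below $3/4$. If $k'=k$, the size bound follows from $\log(d/k)\ge\frac12\log(ed/k)$. If $k'<k$, then $k'\ge d/8$, so $\log|\Phi|\ge cd\ge ck\log(ed/k)$. ∎

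### A.3 Proofs for Theorem 2

**Proof of Lemma 3.** We have $H\preceq\mu\Pi+\nu(I-\Pi)$. Take the inner product with $W$. For the second statement, use $r=1$, $\Pi=xx^*$ and $W=yy^*$. ∎

**Proof of Lemma 5.** Write $U=U(A)$ and $\rho=\rho(A)$, and let $u_1,\dots,u_m$ be the chosen vectors. If $\rho=0$, the claim follows from $f(u_1)\le\lambda_1(\Sigma_U)$. Otherwise $m=2r$, and the Gram matrix $G$ of the $u_i$ is invertible.

Let $U_{-i}$ and $G_{-i}$ be the span and the Gram matrix with $u_i$ removed. Then
$$\det G=\det G_{-i}\cdot\operatorname{dist}(u_i,U_{-i})^2.$$
Replacing $u_i$ by another $u\in A$ cannot increase the determinant. Hence
$$\operatorname{dist}(u_i,U_{-i})\ge\max_{u\in A}\operatorname{dist}(u,U_{-i})\ge\rho.$$
By Cramer's rule, $(G^{-1})_{ii}\le\rho^{-2}$.

The matrix $W=m^{-1}\sum_iu_iu_i^*$ has trace one. Its nonzero eigenvalues $w_1\ge\dots\ge w_m$ are those of $G/m$, so $\sum_iw_i^{-1}=m\operatorname{tr}G^{-1}\le m^2/\rho^2$. The Cauchy–Schwarz inequality gives
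$$\sum_{i>r}w_i\ge\frac{r^2}{\sum_{i>r}w_i^{-1}}\ge\frac{\rho^2}4.$$
Apply Lemma 3 to $H=\Sigma_U$, with $\mu=\max\{\lambda_1(\Sigma_U),\tau\}$ and $\nu=\tau-g$. This value of $\nu$ is allowed by (F2). By (F3), $\langle I-\Pi,W\rangle\ge\rho^2/4$. Therefore
$$\min_Af\le\langle\Sigma,W\rangle\le\mu-g\rho^2/4.\qquad∎$$

**Proof of Lemma 6.** *The stopping rule.* Fix a round $j$ and a subspace $V=U_j+V_i$. Put $h=\max\{\|\Sigma_V\|,\bar\tau\}$ and $\hat\lambda=\lambda_1((S_j)_V)$. The error of $S_j$ on $V$ is at most $h/4$.

If $\hat\lambda\ge2\bar\tau$, then $\frac54h\ge2\bar\tau$. So $h=\|\Sigma_V\|$ and $\hat\lambda\ge\frac34h$. The returned eigenvector has variance at least $\hat\lambda-h/4\ge\frac23\hat\lambda\ge\tau$, which proves the lemma in this case.

If $\hat\lambda<2\bar\tau$, then either $h=\bar\tau$ or $\frac34h\le\hat\lambda$. Either way $h\le3\bar\tau$. We may therefore assume that no round stops and that $E_j=S_j-\Sigma$ satisfies
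$$\|(E_j)_{U_j}\|\le a_j,\qquad\|(E_j)_{U_j+V_i}\|\le b_j\qquad\text{for all }i,j.$$

*The survivors.* Let $u\in A_j\cap V_i$, and let $v$ be its projection onto $U_j$. Both $u-v$ and $u+v$ lie in $U_j+V_i$, so
$$|u^*E_ju|=\big|v^*E_jv+\operatorname{Re}\,(u-v)^*E_j(u+v)\big|\le a_j+2\rho_jb_j=z_j.$$
By induction, $u_\circ$ is never eliminated. It also follows that $\Delta_j:=\tau-\min_{A_j}f$ satisfies $\Delta_{j-1}\le4z_j$. Initially $\Delta_J\le\tau$.

*The scores.* Let $\mu_j=\lambda_1(\Sigma_{U_j})$. The score of $x_j$ lies between $\mu_j-2a_j$ and $f(x_j)$. Hence
$$f(\hat x)\ge\max_j(\mu_j-2a_j).\tag{7}$$
If $\mu_j\ge\tau+2a_j$ for some $j$, we are done. Otherwise Lemma 5 gives $\rho_j^2\le4(\Delta_j+2a_j)/g$ in every round.

*The recursion.* By the inequality of arithmetic and geometric means,
$$\Delta_{j-1}\le4a_j+16b_j\sqrt{\frac{\Delta_j+2a_j}{g}}\le\frac{\Delta_j}8+5a_j+\frac{512\,b_j^2}g\le\frac{\Delta_j}8+4^jB,$$
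where $B=5a_0+512b_0^2/g$. Iterating gives $\Delta_0\le8^{-J}\tau+8B$. The choice of $J$ ensures $2^{-J}<8\beta$, so $8^{-J}\le64\beta^2$.

Finally, $U_0$ contains a member of $A_0$, so $\mu_0\ge\tau-\Delta_0$. By (7),
$$\tau-f(\hat x)\le64\beta^2\tau+42a_0+4096\,b_0^2/g.$$
The lemma follows from $a_0\le6\tau\alpha$, $b_0\le6\tau\beta$ and $g=\gamma\tau$. ∎

### A.4 Proofs for Theorem 3

**Proof of Lemma 7.** For a partition $\Lambda$, let $R$ be its number of rows and let $c_\Lambda=\prod_{(i,j)\in\Lambda}(R+j-i)>0$. Let $\varphi_R$ be the density of a $p\times R$ matrix with independent standard complex Gaussian entries. Wick's formula gives
$$\int(ZZ^*)^{\otimes n}\varphi_R(Z)\,dZ=\sum_\sigma R^{\operatorname{cycles}(\sigma)}\sigma.$$
By (F5), the operators $c_\Lambda^{-1}\Pi_\Lambda(ZZ^*)^{\otimes n}\varphi_R(Z)$ are positive semidefinite and integrate over $Z$ to $\Pi_\Lambda$. They therefore define a measurement with outcome $(\Lambda,Z)$. Set
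$$S=(ZZ^*-RI)/n.$$

Fix a unit vector $x$ and $|\zeta|\le1/2$, and let $B=(I-\zeta xx^*)^{-1}$. The function $(1-\zeta)^Re^{\zeta\|Z^*x\|^2}\varphi_R(Z)$ is the density of $B^{1/2}Z'$, where $Z'\sim\varphi_R$. Making this substitution in each block and using (F5), we find
$$\mathbb E\big[(1-\zeta)^Re^{\zeta\|Z^*x\|^2}\big]=\sum_\Lambda\operatorname{tr}\big(\Sigma^{\otimes n}\Pi_\Lambda B^{\otimes n}\big)=\Big(1+\frac{\zeta f(x)}{1-\zeta}\Big)^n.$$
We have $\log(1-\zeta)\ge-\zeta-\zeta^2$ and $\zeta/(1-\zeta)\le\zeta+2\zeta^2$. Therefore
$$\mathbb E\exp\big\{\zeta n\,x^*(S-\Sigma)x-\zeta^2(R+2nf(x))\big\}\le1.\tag{8}$$

By (F6) and a union bound over subsequences,
$$\mathbb P(R\ge k)\le\binom nk\frac1{k!}\le\Big(\frac{e^2n}{k^2}\Big)^k.$$
So for any $y>0$, we have $R\le8\sqrt n+y$ with probability at least $1-e^{-y}$.

Take $y=5(\dim V+t)$ and $T=8\sqrt n+y+2n\|\Sigma_V\|$. The unit sphere of $V$ has a $\frac14$-net with at most $81^{\dim V}$ points. Apply Markov's inequality to (8) at each of them, with $\zeta=\pm\frac12\sqrt{y/T}$. Outside an event of probability at most $(2\cdot81^{\dim V}+1)e^{-y}\le e^{-t}$, every net point satisfies $n|x^*(S-\Sigma)x|\le\frac52\sqrt{Ty}$. Passing from the net to the sphere costs a factor of two, so
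$$\|(S-\Sigma)_V\|\le C\left(\sqrt{\frac{\|\Sigma_V\|\,y}n}+\frac yn+\frac{\sqrt y}{n^{3/4}}\right).$$
When $n\ge CQ$, the first two terms contribute at most $\frac\xi2\max\{\|\Sigma_V\|,v\}$. When $n\ge C(Q/v)^{2/3}$, the third contributes at most $\xi v/2$. ∎

**Proof of Lemma 8.** Apply Lemma 2 with $k=d=\lceil c_1^{-1}\log M\rceil$, and keep $M$ of the vectors. Let $m=\lfloor10n\eta\rfloor$. Consider the basis words of length $n$ in which at most $m$ factors differ from the first coordinate vector. Let $P$ project onto the symmetric tensors supported on these words. Counting monomials gives $\operatorname{tr}P\le\binom{d+m}m$.

For $\psi_\phi=\theta_\phi^{\otimes n}$, Markov's inequality gives
$$\|(I-P)\psi_\phi\|^2=\mathbb P\{\mathrm{Bin}(n,\eta)>m\}\le1/10.$$
Let $\{E_\phi\}$ be a measurement that identifies $\phi$. Then
$$0.9\le\|E_\phi^{1/2}\psi_\phi\|^2\le2\|E_\phi^{1/2}P\psi_\phi\|^2+0.2\le2\operatorname{tr}(PE_\phi)+0.2.$$
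Summing over $\phi$ yields $0.35M\le\binom{d+m}m$. For large $M$ this forces $m\ge1$ and
$$\frac{c_1}2\le\frac md\,\log\Big(e\Big(1+\frac dm\Big)\Big).$$
The right side tends to zero with $m/d$. Hence $m\ge cd$, and $n\ge c\log M/\eta$. ∎
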